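# THE VALUE OF FLOW CONTROLS ON CONGESTED NETWORKS WITH CYCLIC DEMAND AND SEVERAL DESTINATIONS

Claude

*Autonomous unpublished manuscript*

This paper determines the worst-case saving from holding traffic back in the multi-commodity network model of Carey (1987) when demand repeats every $T$ periods. Cost is travel time, exit functions are concave with slopes between 0 and 1, and uncontrolled arcs discharge commodities in proportion to their volumes. We show that flow controls save at most $T\sqrt{DH/6}$ periods per trip on average. Here $D$ is the mean number of arcs per trip in the static optimum, and $H$ is the relative entropy of the demand profiles with respect to constant demand. The bound holds on every network that can carry the mean demand, however heavily loaded. For every fixed $H>0$ its constant is best possible as $D$ and $T$ grow. With one destination the saving is zero. With two destinations it is already of order $T\sqrt{DH}$ on planar grids, for $H\le1$ and large $D$.

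---

When traffic is bound for a single destination and the only cost is time, nothing is gained by holding it back. Carey (1987) proved this for networks in which the outflow from each arc is limited by an increasing function of the volume on it. The same paper gives two extensions to several commodities. In one, the controller may select which commodities leave an arc. In the other, they leave in the proportions in which they are present. The theorems on zero controls are not carried over to either extension. We ask how much flow controls can be worth there, and which features of the network and the demand determine their worth.

Later work on this model, which descends from Merchant and Nemhauser (1978), has been concerned mainly with convexity. Carey (1992) showed that first-in-first-out requirements make multi-commodity assignment nonconvex. Como, Lovisari and Savla (2016) and Sipione, Como and Nilsson (2026) showed that convex relaxations of cell transmission models can be realized by suitable controls. Song, Choi and Kahng (2026) report that entry restrictions relieve congestion in a model with periodic demand.

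The closest quantitative results we know come from two other settings. With constant transit times, intermediate storage shortens a quickest multi-commodity flow by at most a factor of 2 (Fleischer and Skutella 2007), and this factor is tight (Groß and Skutella 2015). In those models congestion does not lengthen transit times. For uncontrolled networks of shared queues, Charny and Le Boudec (2000) give a delay bound valid for all topologies, but only at utilizations below the reciprocal of one less than the maximum hop count. We know of no earlier bound on the value of controls that is independent of both topology and load.

We consider peak/off-peak demand with a cycle of $T$ periods, and obtain the following results.

(i) If every demand is split over paths in the fixed proportions of the static optimum, and no controls are used, the mean trip time exceeds the static value by at most $T\sqrt{DH/6}$. No control policy does better than the static value. Hence the same expression bounds the value of controls, and also the gap between Carey's two extensions (Theorem 1 and its corollary).

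(ii) With two destinations, controls can save $T\sqrt{DH}/150$ periods per trip on a planar grid. This holds for $H\le 1$, $T\ge2$ and all large $D$ (Theorem 2).

(iii) For every fixed $H>0$, large $D$ and $T\ge\sqrt D$, there are networks on which the saving is $(1-o(1))\,T\sqrt{DH/6}$ (Theorem 3).

In both families of examples, it suffices to control the arcs on which traffic enters the network.

The use of entropy to study proportional sharing is due to Bramson (1996), who proved convergence to equilibrium for fluid networks with constant arrival rates. Our Lemma 3 is a cyclic form of that idea. What we add is a sharp conversion of lost entropy into delay, and the constructions that attain it.

The results have three limitations. They concern solutions that repeat with the demand cycle, rather than a finite horizon with given initial volumes. They bound a difference of costs, not a ratio. Finally, the examples are very heavily loaded, and those of Theorem 3 have exponential size.

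Section 1 states the models, and Section 2 introduces the index $H$. Section 3 proves the upper bound. Section 4 describes the bottleneck networks used for the lower bounds of Sections 5 and 6. Section 7 lists open questions, and three supporting lemmas are proved in the Appendix.

## 1. The Cyclic Models

Consider a finite directed network. Let $A(k)$ and $B(k)$ be the sets of arcs leaving and entering node $k$. Periods $t$ are counted modulo $T$. For a periodic sequence $f$, write $\langle f\rangle$ for its mean, $\|f\|$ for its maximum absolute value, and $\Delta f(t)=f(t)-f(t-1)$. Let

- $e_c$ = the destination of commodity $c$;
- $F_{tkc}\ge0$ = the demand of commodity $c$ at node $k\neq e_c$ in period $t$;
- $x_{tjc}$ = the volume of commodity $c$ on arc $j$ at the start of period $t$;
- $d_{tjc},\ b_{tjc}$ = its inflow to and outflow from arc $j$ in period $t$.

Omitting the subscript $c$ denotes summation over commodities. A pair $(k,c)$ with $\langle F_{kc}\rangle>0$ is an *O-D pair*, and $\Lambda=\sum_{k,c}\langle F_{kc}\rangle>0$ is the mean number of trips per period.

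**Exit function assumption.** Each $g_j$ is concave and continuously differentiable, with $g_j(0)=0$ and $0<g_j'(x)<1$ for $x>0$.

This is Carey's assumption EFA together with concavity. It implies $0<g_j(x)<x$ for $x>0$.

**Model C (selective controls)**

Minimize $\sum_j\langle x_j\rangle$ over nonnegative periodic $x,d,b$ subject to

$$x_{t+1,jc}=x_{tjc}-b_{tjc}+d_{tjc},\tag{1a}$$

$$\sum_{j\in A(k)}d_{tjc}=F_{tkc}+\sum_{j\in B(k)}b_{tjc}\quad(k\ne e_c),\qquad d_{tjc}=0\quad(j\in A(e_c)),\tag{1b}$$

$$b_{tj}\le g_j(x_{tj}).\tag{1c}$$

**Model M (controls with mixing)** is Model C with the added constraints

$$b_{tjc}\,x_{tj}=b_{tj}\,x_{tjc}.\tag{2}$$

**Model U (no controls)** is Model M with equality in (1c).

Models C and M are the cyclic versions of cases (i) and (ii) in Section 4 of Carey (1987). In all three models, routes may be chosen freely and may vary over time. The slack in (1c) is the flow control.

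**Model S (static)**

Split each mean demand $\langle F_{kc}\rangle$ into flows $\lambda_p$ on simple paths $p$ from $k$ to $e_c$. Let $\lambda_j=\sum_{p\ni j}\lambda_p$ be the *load* of arc $j$. Minimize $\sum_j\bar x_j$, where $g_j(\bar x_j)=\lambda_j$.

We assume that S is feasible. The optimal values are denoted by $Z_C,Z_M,Z_U,Z_S$. Each is attained when its model is feasible, since the constraints are closed and the cost bounds all variables. By Little's formula, $Z/\Lambda$ is the mean trip time in periods.

**Lemma 1.** $Z_S\le Z_C\le Z_M\le Z_U$.

**Proof.** Only the first inequality needs proof. Average a solution of C over the cycle. By (1a) and (1b), this gives a static flow for each commodity. Decompose these flows into paths and discard cycles. The resulting loads satisfy $\lambda_j\le\langle b_j\rangle\le g_j(\langle x_j\rangle)$ by concavity, so $\bar x_j\le\langle x_j\rangle$. ∎

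With one commodity, $Z_U=Z_C$. This is the cyclic form of Carey's Theorem 1, and Lemma A3 verifies it.

The next lemma describes a single uncontrolled arc. Its traffic is divided into classes $p$, and again an omitted subscript denotes a sum.

**Lemma 2.** *Let the periodic inflows $d_{tp}\ge0$ have positive means with sum $\lambda=g(\bar x)$. Then the equations*

$$x_{t+1,p}=x_{tp}-b_{tp}+d_{tp},\qquad b_{tp}=x_{tp}\,g(x_t)/x_t$$

*have a unique nonnegative periodic solution. It depends continuously on the inflows when their means are fixed. Moreover $\langle b_p\rangle=\langle d_p\rangle$, $x_t>0$ for all $t$, and $\min_t x_t\le\bar x$.*

**Proof.** Let $y$ be the periodic sequence defined by

$$y_{t+1}=y_t-\lambda+d_t,\qquad \min_t y_t=\bar x.\tag{3}$$

Then $y_t\le\bar x+T\lambda$. The map $x\mapsto x-g(x)+d_t$ is increasing, strictly shortens distances, and sends $y_t$ to a value at most $y_{t+1}$. The composition of these maps over a cycle therefore has exactly one fixed point, and it lies in $[0,y_0]$. This determines the total volume $x_t\le y_t$.

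The total is positive because $g(x)<x$ and some $d_t$ is positive. Since $\langle g(x)\rangle=\lambda$, we have $\min_t x_t\le\bar x$.

Given the total, each class obeys a linear recursion with coefficients $1-g(x_t)/x_t\in(0,1)$. This recursion has a unique periodic solution, which is nonnegative, and these solutions sum to $x_t$. Continuity follows from boundedness and uniqueness. ∎

## 2. A Measure of Peaking

For a nonnegative periodic sequence $f$ with positive mean, define

$$\mathcal H(f)=\Big\langle f\ln\frac{f}{\langle f\rangle}\Big\rangle\ge0,$$

with $0\ln0=0$. The *peaking index* of the demand is

$$H=\frac1\Lambda\sum_{(k,c)}\mathcal H(F_{kc}),$$

where the sum is over O-D pairs. It is the trip-weighted mean of the inequality index of Theil (1967), applied to departure times.

The index vanishes exactly when every demand is constant. It is at most the logarithm of the largest peak-to-mean ratio, and hence at most $\ln T$. Also, $\ln u\le u-1$ gives

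$$\mathcal H(f)\le\big\langle(f-\langle f\rangle)^2\big\rangle/\langle f\rangle.\tag{4}$$

Thus demands that stay within 10% of their means have $H\le0.01$.

A congested arc can make an individual class more peaked. The next lemma shows that the classes together lose at least as much peaking as their total does.

**Lemma 3.** *In the setting of Lemma 2,*

$$\sum_p\big[\mathcal H(d_p)-\mathcal H(b_p)\big]\ge\mathcal H(d)-\mathcal H(b).$$

**Proof.** For a nonnegative vector $\mathbf y$ with sum $y$, put $I(\mathbf y)=\sum_py_p\ln(y_p/y)$. This function is positively homogeneous, and it is subadditive by the log-sum inequality. Since $\mathbf b_t$ is a fraction of $\mathbf x_t$,

$$I(\mathbf x_{t+1})\le I(\mathbf x_t-\mathbf b_t)+I(\mathbf d_t)=I(\mathbf x_t)-I(\mathbf b_t)+I(\mathbf d_t).$$

Averaging over the cycle gives $\langle I(\mathbf d)\rangle\ge\langle I(\mathbf b)\rangle$. This is the assertion, since $\langle d_p\rangle=\langle b_p\rangle$ for each $p$. ∎

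An arc cannot carry more than its static volume on average without making its total flow less peaked. The following lemma says by how much.

**Lemma 4.** *In the setting of Lemma 2,*

$$6\,\big(\langle x\rangle-\bar x\big)^2\le T^2\lambda\,\big[\mathcal H(d)-\mathcal H(b)\big].$$

**Proof.** Put $q_t=x_t-g(x_t)$. Then $q_t-q_{t-1}=d_{t-1}-b_t$. Since $0<g'<1$, the outflow $b_t$ is an increasing function of $q_t$. Lemma A1 in the Appendix therefore gives

$$6\big(\langle q\rangle-\min q\big)^2\le T^2\lambda\big[\mathcal H(d)-\mathcal H(b)\big].$$

We have $\langle x\rangle=\langle q\rangle+\lambda$, and $\min x\le\bar x$ implies $\min q\le\bar x-\lambda$. Hence $\langle x\rangle-\bar x\le\langle q\rangle-\min q$. Finally, $\langle x\rangle\ge\bar x$ by concavity. ∎

## 3. An Upper Bound on the Value of Flow Controls

**Theorem 1.** *Split the demands in any way into periodic inflows $f_p\ge0$ to simple paths $p$. Suppose that the mean flows $\lambda_p=\langle f_p\rangle$ are feasible in S, with static volumes $\bar x_j$. Then Model U has a solution in which traffic follows these paths, and it satisfies*

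$$\sum_j\langle x_j\rangle\le\sum_j\bar x_j+T\Big(\frac16\sum_j\lambda_j\sum_p\mathcal H(f_p)\Big)^{1/2}.$$

**Remark.** The network may contain cycles, and the loads may be arbitrarily close to the arc capacities.

**Proof.** Discard unused paths and arcs, and treat each path as a class. Consider all assignments of a nonnegative periodic inflow, with mean $\lambda_p$, to each pair $(j,p)$ with $j\in p$. These form a compact convex set.

Given such an assignment, compute the outflows by Lemma 2. Take as the new inflow to $(j,p)$ the outflow of $p$ from its preceding arc, or $f_p$ if $j$ is its first arc. This map is continuous, so it has a fixed point by Brouwer's theorem. Summing the classes within each commodity gives a solution of U.

Let $\sigma_j=\mathcal H(d_j)-\mathcal H(b_j)$, which is nonnegative by Lemma 4. Sum Lemma 3 over all arcs. The terms telescope along each path, and the peaking of each final outflow is nonnegative. Hence

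$$\sum_j\sigma_j\le\sum_p\mathcal H(f_p).$$

By Lemma 4, $\langle x_j\rangle-\bar x_j\le T(\lambda_j\sigma_j/6)^{1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Corollary 1.** *Let $D=\Lambda^{-1}\sum_j\lambda_j$ be the mean number of arcs per trip in an optimal solution of S. Then*

$$Z_S\le Z_C\le Z_M\le Z_U\le Z_S+\Lambda T\sqrt{DH/6}.$$

*The same bound holds if $D$ is any upper bound on the number of arcs in a simple path.*

**Proof.** Split each demand in every period in the proportions of the static optimum. Since $\mathcal H$ is positively homogeneous, $\sum_p\mathcal H(f_p)=\Lambda H$. Apply Lemma 1 and Theorem 1. ∎

Thus the convex program S solves each of the nonconvex programs M and U to within $T\sqrt{DH/6}$ periods per trip. Its routing uses only the mean demands.

Suitably placed controls remove the dependence on $D$. We say that a network has *separate entries* if each origin serves one commodity, has no incoming arc, and has exactly one outgoing arc, its *entry arc*.

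**Lemma 5.** *If the network has separate entries and S has a solution of cost $Z$, then $Z_M\le Z+\Lambda T\sqrt{H/6}$.*

**Proof.** Let each entry arc discharge at its constant mean rate $\lambda$, with volume $y_t$ given by (3). This satisfies (1c), because $y_t\ge\bar x$. All other arcs then carry their static flows and volumes.

Apply Lemma A1 with $q=y$ and constant outflow. On the entry arc of the pair $(k,c)$ it gives $\langle y\rangle-\bar x\le T(\lambda\mathcal H(F_{kc})/6)^{1/2}$. Sum over pairs, using the Cauchy–Schwarz inequality. ∎

## 4. Bottleneck Networks

Our examples are built from two limiting types of arc. A *free arc* has $g(x)=x$, and a *bottleneck* has $g(x)=\min(x,1)$. For $r\ge2$ we approximate these by

$$g^r(x)=(1-1/r)\,x\qquad\text{and}\qquad g^r(x)=x\,(1+x^r/2)^{-1/r},$$

respectively. The second function has derivative $(1+x^r/2)^{-1-1/r}$, so both satisfy the exit function assumption. Both converge uniformly on bounded sets as $r\to\infty$. A load of 1 on a bottleneck corresponds to the static volume $2^{1/r}$.

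**Lemma 6.** *Consider a network of free arcs and bottlenecks with separate entries. Suppose that some static routing puts load exactly 1 on every bottleneck, and let $Z_0$ be the sum of its arc loads. Then U has a solution on this network, of cost $Z^*$ say, such that along some sequence $r\to\infty$ the approximating networks satisfy*

$$\liminf\,(Z_U^r-Z_M^r)\ge Z^*-Z_0-\Lambda T\sqrt{H/6}.\tag{5}$$

*If the network is acyclic and each O-D pair has only one path, this solution has $\min_tx_{tj}\le1$ on every bottleneck.*

**Proof.** The static cost of the given routing under $g^r$ tends to $Z_0$. By Theorem 1, the optimal solutions of U under $g^r$ are bounded. A subsequence therefore converges to a solution of U for the limiting network. Lemma 5 gives (5).

With unique paths, every bottleneck has mean flow 1 for every $r$. Hence $\min_tx_{tj}\le2^{1/r}$, and we pass to the limit. ∎

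A bottleneck with mean flow 1 must discharge exactly 1 in every period. Call $Q(z)=x_{z+1}-1\ge0$ its *queue*. If $d$ is the total inflow, then

$$\Delta Q=d-1.\tag{6}$$

Every arc takes at least one period to traverse. We remove this fixed delay by setting the clock back one period at the exit of each arc. On the adjusted clock a free arc passes its inflow unchanged. At a bottleneck, a class with inflow $f$ has outflow $Kf$, where by (1a) and (2) $Kf$ is the unique periodic solution of

$$(1+Q(z))\,Kf(z)=Q(z-1)\,Kf(z-1)+f(z).\tag{7}$$

The operator $K$ is linear, and $Kd=1$. Equivalently, a vehicle present in period $z$ leaves in that period with probability $1/(1+Q(z))$. We write $W\ge0$ for its resulting wait.

If the solution in Lemma 6 has the same arc loads as the given routing, then

$$Z^*-Z_0=\sum_{j}\langle Q_j\rangle,\tag{8}$$

where the sum is over bottlenecks.

## 5. Two Destinations

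**Theorem 2.** *There is an absolute constant $D_0$ with the following property. For all integers $D\ge D_0$ and $T\ge2$, and all $0<H\le1$, there is an acyclic planar network with two destinations, paths of at most $D$ arcs, and demand of peaking index at most $H$, for which*

$$Z_U-Z_M\ge\Lambda T\sqrt{DH}/150.$$

**Proof.** Put $L=\lfloor D/4\rfloor$, $R=\lceil\sqrt{L/8}\,\rceil$ and $m=1/(8R)$. Take a grid with $R$ rows and $L$ columns, with a bottleneck at each position $(n,k)$. Free arcs lead from its head to the tails of $(n,k+1)$ and $(n+1,k)$, where these exist. Free arcs also join the heads in the last column to destination 1, and those in the last row to destination 2.

Each row and each column has its own origin, with a free entry arc to its first bottleneck. Each row sends the constant demand $1-m$ to destination 1. With $\chi(z)=\cos(2\pi z/T)$, column $k$ sends

$$m\big(1+(-1)^k\sqrt H\,\chi(z)\big)$$

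to destination 2. Here $z$ is the adjusted clock, which at position $(n,k)$ is set back by $2(n+k)$ periods.

Paths have at most $2(R+L)-1\le D$ arcs. The peaking index is at most $H$ by (4), and $\Lambda\le R+L/(8R)\le2R$. We show that every solution of U on this network has large queues.

*Routes.* A row trip crosses at least $L$ bottlenecks and a column trip at least $R$, with equality only on the straight route. The total bottleneck load is therefore at least $R(1-m)L+LmR=RL$, which is the total capacity. Hence all routes are straight and every bottleneck has mean flow 1.

*Profiles.* Let $m\,y_{nk}$ be the column inflow to $(n,k)$, so that $y_{n+1,k}=K_{nk}y_{nk}$. Put $y_{n0}=1$. Since each bottleneck discharges 1 in total, the total inflow to $(n,k)$ is

$$d_{nk}=1+m\,(y_{nk}-y_{n+1,k-1}).\tag{9}$$

We claim that

$$\|y_{nk}\|\le2(1-4m)^{-(n-1)}\le4\qquad(n\le R+1).$$

The second inequality holds because $(1-4m)^R\ge1-4mR=1/2$. The first follows by induction on $k$ and then on $n$. Indeed, (9) gives $d_{nk}\ge1-4m$, and Lemma A2(a) applies.

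*Queues.* Summation by parts gives $|\langle\chi\,\Delta u\rangle|\le(2\pi/T)\langle u\rangle$ for any periodic $u\ge0$. Put

$$\alpha_{nk}=(-1)^k\langle\chi\,y_{nk}\rangle,\qquad P_k=\frac{2\pi}T\sum_n\langle Q_{nk}\rangle.$$

Then $\alpha_{1k}\ge\sqrt H/2$. By (7), $y_{n+1,k}-y_{nk}=-\Delta(Q_{nk}\,y_{n+1,k})$. Hence $\alpha_{nk}\ge\sqrt H/2-4P_k$ for all $n\le R+1$.

For $k\ge2$, equations (6) and (9) now give

$$\frac{2\pi}T\langle Q_{nk}\rangle\ge m(\alpha_{nk}+\alpha_{n+1,k-1})\ge m\big(\sqrt H-4P_k-4P_{k-1}\big).$$

Summing over $n$ yields $P_k\ge\sqrt H/8-(P_k+P_{k-1})/2$. Summing this over $k\ge2$ yields

$$\sum_{n,k}\langle Q_{nk}\rangle\ge\frac{(L-1)\,T\sqrt H}{32\pi}.$$

By (5) and (8),

$$\liminf\frac{Z_U^r-Z_M^r}{\Lambda T}\ge\sqrt H\Big(\frac{L-1}{64\pi R}-\frac1{\sqrt6}\Big).$$

The factor in parentheses is asymptotic to $\sqrt{2D}/(64\pi)$, which exceeds $\sqrt D/143$. Taking $D$ and then $r$ large proves the theorem. ∎

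## 6. The Constant Is Best Possible

**Theorem 3.** *For every $H>0$ and $\delta>0$ there is a $D_0$ with the following property. For all integers $D\ge D_0$ and $T\ge\sqrt D$ there is an acyclic network, with paths of at most $D$ arcs and demand of peaking index at most $H$, for which*

$$Z_U-Z_M\ge(1-\delta)\,\Lambda T\sqrt{DH/6}.$$

**Remark.** To approach the bound in Theorem 1, nearly every arc should receive a slight sawtooth, and little peaking should remain when trips end. We use a large constant stream of through traffic and a small, sharply timed stream of cross traffic. The cross traffic creates the sawtooth and is gradually spread out by the resulting queues. Each queue also leaves an imprint on the through traffic, and the routes are arranged so that later arcs use up this imprint.

**Proof.** We assume $\delta<1/4$ and prove the inequality with $1-6\delta$ in place of $1-\delta$, which suffices. Routes are prescribed in Steps 1–4. Step 5 makes them the only routes available.

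*Step 1: Parameters.* Choose an integer $\kappa\ge2$ so large that

$$\nu=\sum_{l=1}^{\kappa-1}\frac1{2\pi^2l^2}\ge\frac{1-\delta}{12}.$$

Next choose $\eta\in(0,1/2)$ small, as specified in Step 3. Then choose $h\ge H/\delta$ with $e^{-\delta h}\le\eta^2/8$. Finally, let $D$ be large and put

$$\varepsilon=\Big(\frac{2(1-2\delta)H}{\nu D}\Big)^{1/2},\qquad m=\kappa\varepsilon,\qquad\zeta=\eta+\varepsilon.$$

Constants in $O(\cdot)$ depend only on $\kappa$ and $H$, and error terms for sequences are in the maximum norm. Since $T\ge\sqrt D$, we have $1/T=O(\varepsilon)$.

Define the truncated sawtooth

$$\phi(z)=\sum_{l=1}^{\kappa-1}\frac{\sin(2\pi lz/T)}{\pi l}.$$

It satisfies $|\phi|\le\kappa$ and $|\phi'|\le2\kappa/T$. For $T>2\kappa$,

$$\langle\phi\rangle=0,\qquad\langle\phi^2\rangle=\nu,\qquad\sum_{s=0}^{\kappa-1}\phi(z-sT/\kappa)=0.\tag{10}$$

For $k=1,\dots,\kappa$ put

$$\gamma_k=\frac{\kappa-k}{\kappa-1},\qquad\beta_k=1+\frac{\gamma_k}{\kappa}\,\phi\ge0.$$

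The $\gamma_k$ have mean $1/2$.

Let $n$ be the largest multiple of $\kappa$ not exceeding $2(1-\delta)\kappa h/(\varepsilon\nu)$. Put $J=\lfloor(D-1)/n\rfloor$ and $L=Jn$. For large $D$,

$$n\ge\frac{2(1-2\delta)\kappa h}{\varepsilon\nu},\qquad(1-\delta)D\le L\le D-1.\tag{11}$$

*Step 2: Network and demand.* Take $L$ layers in series. Each consists of $T$ parallel bottlenecks, labeled by $\theta\in\mathbb Z_T$. Divide the layers into $J$ *sections* of $n$ layers, and each section into *blocks* of $\kappa$ layers. We describe the division of demand among routes by probability distributions.

The *through traffic* has the constant rate $(1-m)T$ and crosses all layers. Independently for each block, it draws a uniform $\theta^*\in\mathbb Z_T$ and a uniform bijection $\pi:\{1,\dots,\kappa\}\to\{0,\dots,\kappa-1\}$. In the $k$th layer of the block it uses the arc

$$\theta_k=\theta^*+\lfloor\pi(k)T/\kappa\rfloor.$$

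Each section has its own *cross traffic*, of mean rate $mT$, which crosses only that section. Number the layers of the section $i=1,\dots,n$, and let $k=k(i)$ be the position of layer $i$ in its block. A type of cross traffic is a vector $(s,X_1,\dots,X_n)$ with independent components, where $s$ is uniform on $\mathbb Z_T$ and $\Pr(X_i=z)=\beta_{k(i)}(z)/T$.

This type enters at time $s+S_1$, where $S_1$ is uniform on $\{0,\dots,\lceil e^{-h}T\rceil-1\}$. In layer $i$ it uses the arc $s+\mu_i-X_i$, for an integer $\mu_i$ defined below.

We compute the flows layer by layer, taking $\min Q=0$ on each bottleneck. A cross vehicle reaches layer $i$ at time $s+S_i$, where $S_{i+1}=S_i+W_i$ and $W_i$ is its wait in layer $i$. Let $\mu_i$ be an integer nearest to $\mathrm ES_i$, and put $Y_i=S_i-\mu_i$. This defines $\mu_i$ in terms of earlier layers only.

The construction is invariant under adding the same constant to all times and arc labels. Hence every bottleneck has mean flow 1, and the inflow to arc $\theta$ of layer $i$ has the form

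$$1+\varepsilon u_i(t-\theta),\qquad\langle u_i\rangle=0.$$

Let $Q_i$ be the queue on arc $0$ of layer $i$. Relative to the label of its arc, a cross vehicle arrives at time $X_i+Y_i$. The variables $s$, $X_i$ and $Y_i$ are independent.

*Step 3: Every bottleneck receives a near sawtooth.* We prove by induction along each section that

$$\mathrm E|Y_i|\le\eta T\tag{12}$$

and

$$u_i=\phi+O(\zeta).\tag{13}$$

Suppose first that (12) holds up to layer $i$. We derive (13) up to layer $i$, working within each block.

By symmetry, the total through traffic enters the block at a constant rate. Its choices in this block are independent of its earlier choices, so each class $(\theta^*,\pi)$ also enters at a constant rate. Let $1+\varepsilon\xi_k$ be the inflow of such a class to the $k$th layer, divided by its mean. Then $\xi_1=0$. Since $Kd=1$, for the layer $i$ in position $k$ we have

$$\xi_{k+1}=K\big(\xi_k-u_i(\cdot-\theta_k)\big),\tag{14}$$

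where $K$ is the operator of the arc used.

The cross traffic contributes $m\,\mathrm E\beta_k(z-Y_i)$ to the inflow of arc $0$. Therefore

$$u_i(z)=(1-m)\,\mathrm E[\xi_k(z)\mid\theta_k=0]+\gamma_k\,\mathrm E\phi(z-Y_i).\tag{15}$$

Assume, as is true for $k=1$, that

$$\xi_k=-\sum_{l<k}\phi(\cdot-\theta_l)+O(\zeta).\tag{16}$$

Given $\theta_k=0$, each earlier $\theta_l$ is within 1 of a uniformly chosen nonzero multiple of $T/\kappa$, modulo $T$. By (10), the conditional mean of $\phi(\cdot-\theta_l)$ is $-\phi/(\kappa-1)+O(1/T)$. The first term of (15) is thus $(1-\gamma_k)\phi+O(\zeta)$. By (12), the second is $\gamma_k\phi+O(\eta)$. This proves (13) for this layer.

Lemma A2 now applies with $\rho=O(\varepsilon)$. Its parts (a) and (b), applied to (14), give (16) for $k+1$. The argument restarts at each block and takes only $\kappa$ steps, so the constants depend only on $\kappa$ and $H$.

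We next derive (12) for layer $i+1$. Let $w_i(z)$ be the mean wait of a vehicle that reaches arc $0$ of layer $i$ in period $z$. Then

$$v_i(y)=\mathrm E[W_i\mid Y_i=y]=\big\langle\beta_k(\cdot)\,w_i(\cdot+y)\big\rangle.$$

By Lemma A2(c), $w_i=Q_i+O(\varepsilon^2T)$. In $\Delta v_i$, the difference can be moved from this error term onto $\beta_k$, and $\|\Delta\beta_k\|\le2/T$. Since $\Delta Q_i=\varepsilon u_i$, we obtain

$$\Delta v_i(y)=\frac{\varepsilon\gamma_k}{\kappa}\big\langle\phi(\cdot)\,u_i(\cdot+y)\big\rangle+O(\varepsilon^2).$$

By (10), (13) and the Cauchy–Schwarz inequality, $v_i$ is Lipschitz with constant

$$\ell_i=\varepsilon\,(\gamma_k\nu/\kappa+c_0\zeta),$$

where $c_0$ depends only on $\kappa$ and $H$. Conditioning on $S_i$ and using Lemma A2(c) once more gives

$$\operatorname{Var}S_{i+1}\le(1+\ell_i)^2\operatorname{Var}S_i+O(\varepsilon^2T^2).\tag{17}$$

We choose $\eta$ so that $c_0\zeta\le\delta\nu/(4\kappa)$ for large $D$. The sum of the numbers $\ell_i$ over a whole section is then

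$$\varepsilon n\Big(\frac\nu{2\kappa}+c_0\zeta\Big)\le(1-\delta)(1+\delta/2)\,h\le(1-\delta/2)\,h.$$

Since $\operatorname{Var}S_1\le e^{-2h}T^2$, iterating (17) yields

$$\operatorname{Var}S_{i+1}\le e^{(2-\delta)h}\big(e^{-2h}+O(n\varepsilon^2)\big)T^2\le\eta^2T^2/4$$

for large $D$. Here we used $e^{-\delta h}\le\eta^2/8$ and $n\varepsilon^2\to0$.

Thus $\mathrm E|Y_{i+1}|\le\eta T/2+1/2\le\eta T$. The bound on $\operatorname{Var}S_1$ gives (12) for $i=1$ in the same way, and the induction is complete.

*Step 4: Queues and peaking.* For $0\le z<T$, equations (6) and (13) and comparison of a sum with an integral give

$$Q_i(z)\ge\varepsilon\sum_{y=1}^zu_i(y)=\varepsilon T\Big(\sum_{l=1}^{\kappa-1}\frac{1-\cos(2\pi lz/T)}{2\pi^2l^2}+O(\zeta)\Big).$$

We may take $c_0$ to cover this error term too. Then $\langle Q_i\rangle\ge(1-\delta)\varepsilon T\nu$ on each of the $LT$ bottlenecks.

For each type of cross traffic, $\mathcal H$ is at most $h$ times its mean rate. For through traffic, $\mathcal H$ is zero. By (11),

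$$hJm\le hD\kappa\varepsilon/n\le\frac{D\varepsilon^2\nu}{2(1-2\delta)}=H.$$

Since $\Lambda=T(1-m+Jm)$, it follows that $T\le\Lambda\le(1+\delta)T$ and that the peaking index is at most $H$. Consequently

$$\frac1{\Lambda T}\sum_j\langle Q_j\rangle\ge\frac{(1-\delta)^2}{1+\delta}\,D\varepsilon\nu\ge(1-5\delta)\sqrt{DH/6}.\tag{18}$$

*Step 5: Forcing the routes.* We replace the layered network by a butterfly network that covers it. The nodes are the pairs $(i,\mathbf v)$ with $0\le i\le L$ and $\mathbf v\in\mathbb Z_T^L$, where $i$ now counts all layers. For each $\theta$, a bottleneck leads from $(i-1,\mathbf v)$ to $(i,\mathbf v+\theta\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. We regard it as a copy of arc $\theta$ of layer $i$. There is at most one path between any two nodes.

Copy each through route and each cross type, with its demand, once for each starting vector $\mathbf v$. Make each copy a separate commodity, with its own origin and free entry arc, and with the end of its route as destination. Paths have at most $L+1\le D$ arcs.

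Each copy of an arc is used by exactly one copy of each route that used the original. The flows are therefore reproduced on every copy. All totals are multiplied by $T^L$, so the peaking index and (18) are unchanged.

The solution supplied by Lemma 6 has $\min Q=0$ on every bottleneck. By (6) and (7), applied layer by layer, it is the solution computed above. Now (5), (8) and (18) give

$$\liminf\frac{Z_U^r-Z_M^r}{\Lambda T}\ge(1-5\delta)\sqrt{DH/6}-\sqrt{H/6}.$$

This exceeds $(1-6\delta)\sqrt{DH/6}$ for large $D$. Taking $r$ large completes the proof. ∎

**Corollary 2.** *Let $V(D,H)$ be the supremum of $(Z_U-Z_M)/(\Lambda T)$ over all cycle lengths, all networks whose simple paths have at most $D$ arcs, and all feasible demands of peaking index at most $H$. Then $V(D,H)\le\sqrt{DH/6}$, and for every fixed $H>0$,*

$$\lim_{D\to\infty}\frac{V(D,H)}{\sqrt D}=\sqrt{\frac H6}.$$

*The same holds with $Z_C$ or $Z_S$ in place of $Z_M$.*

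**Proof.** Combine Corollary 1 with Theorem 3. ∎

In the worst case, then, selective controls everywhere are worth asymptotically no more than controls on the entry arcs alone.

## 7. Further Research

First, Theorem 2 gives the right order with two destinations when $H\le1$, while Theorem 3 uses many destinations to reach the right constant. We do not know whether two suffice for the constant.

Second, Theorem 3 keeps $H$ fixed. The bound of Corollary 1 cannot be sharp for $H$ much larger than $D$, since the proof of Lemma 2 limits the excess time to $T$ periods per arc. The worst case over arbitrarily peaked demands remains to be determined.

Third, the proof of Theorem 1 uses periodicity to limit the length of queueing episodes. It would be useful to have a counterpart for demands that do not repeat, such as the evacuation of given initial volumes.

## Appendix

Lemma A1 is used in Lemmas 4 and 5, and Lemma A2 in Theorems 2 and 3. Lemma A3 is included for comparison with the single-destination theory.

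**Lemma A1.** *Let $a_t\ge0$, $b_t>0$ and $q_t$ be periodic, with $q_t-q_{t-1}=a_t-b_t$. Suppose that $b_t$ is a nondecreasing function of $q_t$, and put $\lambda=\langle a\rangle=\langle b\rangle$. Then*

$$6\big(\langle q\rangle-\min q\big)^2\le T^2\lambda\big[\mathcal H(a)-\mathcal H(b)\big].$$

**Proof.** By scaling and shifting, assume that $\sum a_t=\sum b_t=1$ and $q_0=q_T=\min q=0$. Sums run over $t=1,\dots,T$. The right side of the asserted inequality is then $\sigma_0+\sigma_1$, where

$$\sigma_0=\sum a_t\ln(a_t/b_t),\qquad\sigma_1=\sum(q_t-q_{t-1})\ln b_t.$$

By the rearrangement inequality,

$$\sum\psi(q_t)(q_t-q_{t-1})\ge0\quad\text{for every nondecreasing }\psi.\tag{A.1}$$

In particular, $\sigma_1\ge0$. Put

$$Y=\langle q\rangle,\qquad X=\sum b_t\,\frac{q_{t-1}+q_t}2,\qquad b^*=\max_t b_t.$$

We establish three inequalities.

(a) $6X^2\le\sigma_0$. Divide $[0,1]$ into consecutive intervals of lengths $b_1,\dots,b_T$, with midpoints $U_t$. Then $\sum b_tU_t=1/2$. Summation by parts gives

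$$X=-\sum U_t(q_t-q_{t-1})=\sum a_t\big(\tfrac12-U_t\big).$$

For $s>0$, two applications of Jensen's inequality give

$$sX-\sigma_0\le\ln\sum b_te^{s(1/2-U_t)}\le\ln\int_0^1e^{s(1/2-u)}\,du=\ln\frac{\sinh(s/2)}{s/2}\le\frac{s^2}{24}.$$

Take $s=12X$; the case $X=0$ is immediate. This step is the standard transportation argument (Boucheron, Lugosi and Massart 2013, Chapter 4).

(b) $Y\le X+b^*\sigma_1/2$. The sequences $b$ and $q$ are similarly ordered, so Chebyshev's sum inequality gives

$$Y\le\sum b_tq_t=X+\tfrac12\sum b_t(q_t-q_{t-1}).$$

The function $b^*\ln b-b$ is increasing on $(0,b^*]$. By (A.1), the last sum is therefore at most $b^*\sigma_1$.

(c) $b^*Y\le1/8$. Order the values as $0=q_{(1)}\le\dots\le q_{(T)}$, with corresponding outflows $b_{(1)}\le\dots\le b_{(T)}$. If $q_{(k)}<q_{(k+1)}$, then for some $t$ we have $q_{t-1}\ge q_{(k+1)}$ and $q_t\le q_{(k)}$. Hence

$$q_{(k+1)}-q_{(k)}\le q_{t-1}-q_t\le b_t\le b_{(k)}.$$

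By Chebyshev's sum inequality for oppositely ordered sequences,

$$Y\le\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)b_{(k)}\le\frac12\sum_{k=1}^{T-1}b_{(k)}=\frac{1-b^*}2.$$

This implies (c).

If $Y\le X$, then (a) proves the lemma. Otherwise, (b) and (c) give

$$6(Y^2-X^2)\le12Y(Y-X)\le6b^*Y\sigma_1\le\sigma_1,$$

and we add (a). ∎

**Lemma A2.** *Consider a bottleneck with mean flow 1, inflow $d$, queue $Q$ and operator $K$.*

*(a) If $\min d>0$, then $\|Kf\|\le\|f\|/\min d$ for every periodic $f$.*

*Suppose in addition that $\min Q=0$ and $\|d-1\|\le\rho\le1/2$. Then:*

*(b) $\|Kf-f\|\le\rho\,(2\|f\|+T\|\Delta f\|)$.*

*(c) The mean wait $w(z)$ of a vehicle arriving in period $z$ satisfies $\|w-Q\|\le\rho^2T/2$. The second moment of the wait is at most $(\rho T+\rho^2T^2)/2$.*

**Proof.** (a) Evaluate (7) at a period that maximizes $|Kf|$, and use $1+Q(z)-Q(z-1)=d(z)$.

(b) By (6), $\|Q\|\le\rho T/2$. Substitution in (7) shows that $Kf-f=Ke$, where

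$$e(z)=(1-d(z))f(z)-Q(z-1)\,\Delta f(z).$$

Apply (a) with $\min d\ge1/2$.

(c) We have $(1+Q(z))\,w(z)=Q(z)\,(1+w(z+1))$. Hence $e=w-Q$ satisfies

$$(1+Q(z))\,e(z)=Q(z)\big(e(z+1)+d(z+1)-1\big).$$

At a period that maximizes $|e|$, this gives $\|e\|\le\rho\|Q\|$. Finally, the wait is stochastically dominated by a geometric variable with mean $\|Q\|$, whose second moment is $\|Q\|+2\|Q\|^2$. ∎

**Lemma A3.** *With one commodity, every optimal solution of C has zero flow controls. Hence $Z_U=Z_C$.*

**Proof.** The optimal set is convex. By averaging, choose an optimal solution in which (1c) is strict at every pair $(t,j)$ at which it is strict in some optimal solution. Call arc $j$ *slack* if it has such a pair, and suppose that a slack arc exists.

Let (1c) be strict at $(t,j)$. Arc $j$ has positive mean flow, since otherwise its volume could be deleted. Let $t'\in(t,t+T]$ be its next period of positive outflow. Advance a small amount of that outflow from $t'$ to $t$, lowering the volume in the periods $t+1,\dots,t'$. Since $g_j'<1$, constraint (1c) still holds on this arc, and it is strict at $(t',j)$.

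Arc $j$ cannot enter the destination, for the cost would then have fallen. Let $i$ be any arc that receives flow at the head of $j$ in period $t'$. Advance the same amount of its inflow from $t'$ to $t$. The result is feasible and has the original cost, and (1c) is strict at $(t',i)$ because $g_i'>0$.

Thus $i$ is slack, and the argument can be repeated from $(t',j)$. It follows that whenever a slack arc discharges, its head is not the destination, and every arc receiving flow at that node in that period is slack.

At each node and period, the inflow to slack arcs is therefore at least the outflow from slack arcs. The totals over the network and the cycle are equal, so equality holds throughout. Deleting all flow and volume on the slack arcs then preserves feasibility and lowers the cost, a contradiction. ∎
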